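\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\Q}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\Af}{\mathbb A^{\mathrm{lab}}}
\newcommand{\Horn}{\mathsf{Horn}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Imp}{\mathsf{Imp}}
\newcommand{\Circ}{\mathsf{Circ}}
\newcommand{\reach}{\rightsquigarrow}

\title[Conditional equalities and CSPs within P]{Conditional equalities and the complexity within P\\ of tournament, graph, and temporal CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

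\begin{document}

\begin{abstract}
We refine the P/NP-complete dichotomies for finite-signature first-order reducts of the random tournament, the random graph, the universal homogeneous $K_n$-free graphs, and the rational order to classifications up to logspace reductions. Over the tournament and these graphs, every CSP is in L or is complete for NL, $\oplus$L, P, or NP. Over the rational order, every CSP is in L, is complete for NL, P, or NP, or is equivalent to a single exceptional problem. That problem is NL-hard and lies in AC$^2$; we leave open whether it lies in NL. Thus all these CSPs are in NC, P-complete, or NP-complete. The case is determined by which members of a fixed finite list of structures the template pp-constructs.
\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Constraint Satisfaction Problems}
A \emph{template} is a countable relational structure $\A$ with finite signature. The problem $\CSP(\A)$ asks whether a given conjunction of atomic constraints can be satisfied in $\A$. For finite templates this problem is in P or NP-complete, by the theorem of Bulatov and Zhuk~\cite{Bul,Zhu}, which extends Schaefer's theorem for two elements~\cite{Sch}.

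A dichotomy of this kind does not say which tractable problems can be solved in little space or quickly in parallel. For two elements, Allender, Bauland, Immerman, Schnoor, and Vollmer~\cite{ABISV} answered this question: up to logspace reductions, the tractable side consists of problems in L and of problems complete for NL, $\oplus$L, and P. For larger finite domains, Larose and Tesson~\cite{LT} gave algebraic conditions implying hardness for such classes.

\subsection{Finitely bounded homogeneous structures}
Bodirsky and Pinsker conjectured that a template which is a first-order reduct of a finitely bounded homogeneous structure has its CSP in P unless it \emph{pp-constructs} the triangle $K_3$, in which case the CSP is NP-complete (see~\cite{BPP,BOP}; definitions are in Section~\ref{s:prelim}). The main theorem of Mottet and Pinsker~\cite{MP} confirms this for the reducts of the random tournament. It also covers, with new proofs, the reducts of the random graph~\cite{BP} and of the universal homogeneous $K_n$-free graphs~\cite{BMPP}, and the first-order expansions of $(\Q;<)$~\cite{BK}. Other confirmed cases include the binary branching $C$-relation~\cite{BJP17}, the random poset~\cite{KP}, and the random hypergraphs~\cite{MNP}.

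Work on the tractable side has concentrated on definability. Bounded width is characterized in~\cite{MP} for the tournament and the graphs. Bodirsky and Rydval~\cite{BR} determine the temporal CSPs expressible in Datalog and in fixed-point logics. These borders differ from the border of P-hardness: Horn satisfiability has bounded width and is P-complete, while linear equations modulo $2$ have unbounded width and are in NC. Recently, Dorochko and Wrona~\cite{DW} proved a dichotomy between first-order definability and L-hardness for a large class of templates in the scope of the conjecture, and proposed identifying the problems in L and NL as a next step.

\subsection{The classification results}
Besides $K_3$ and $(\Q;<)$, our classification uses five templates. The first three have domain $\{0,1\}$, the unary relations $\{0\}$ and $\{1\}$, and one further relation:
\[
\Horn\colon\ x\wedge y\to z,\qquad \Lin\colon\ x+y+z=0 \pmod 2,\qquad \Imp\colon\ x\le y.
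\]
Their CSPs are complete for P, $\oplus$L, and NL, respectively. All reductions in this paper are logspace many-one reductions.

\begin{theorem}\label{t:graph}
Let $\A$ be a template which is a first-order reduct of the random tournament, of the random graph, or of the universal homogeneous $K_n$-free graph for some $n\ge3$. The first applicable item gives the complexity of $\CSP(\A)$.
\begin{enumerate}
\item If $\A$ pp-constructs $K_3$, then $\CSP(\A)$ is NP-complete.
\item If $\A$ pp-constructs $\Horn$, then $\CSP(\A)$ is P-complete.
\item If $\A$ pp-constructs $\Lin$, then $\CSP(\A)$ is $\oplus$L-complete.
\item If $\A$ pp-constructs $\Imp$, then $\CSP(\A)$ is NL-complete.
\item Otherwise, $\CSP(\A)$ is in L.
\end{enumerate}
\end{theorem}

The other two templates are infinite. The template $\Circ$ has domain $\{0,1\}\times\Q$, the unary relations $\{0\}\times\Q$ and $\{1\}\times\Q$, and the ternary relation
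\[
\{((a,r),(b,s),(c,t))\mid (a\wedge b\to c),\ r<t,\ s<t\}.
\]
Its CSP is Horn satisfiability together with acyclicity. The template $\GG$ is $(\Q;<,G)$, where
\[
G(x,y,z)\ :\Leftrightarrow\ x\le y\ \wedge\ (x=y\to z\le y).
\]

\begin{theorem}\label{t:temp}
Let $\A$ be a template which is a first-order reduct of $(\Q;<)$. The first applicable item gives the complexity of $\CSP(\A)$.
\begin{enumerate}
\item If $\A$ pp-constructs $K_3$, then $\CSP(\A)$ is NP-complete.
\item If $\A$ pp-constructs $\Horn$ or $\Circ$, then $\CSP(\A)$ is P-complete.
\item If $\A$ pp-constructs $\GG$, then $\CSP(\A)$ is logspace equivalent to $\CSP(\GG)$, which is NL-hard and lies in AC$^2$.
\item If $\A$ pp-constructs $(\Q;<)$, then $\CSP(\A)$ is NL-complete.
\item Otherwise, $\CSP(\A)$ is in L.
\end{enumerate}
\end{theorem}

In both theorems, item~(1) and membership in P in the other cases are the known dichotomies, which we use. The division into items (2)--(5) is the contribution of this paper. It applies to every template covered by the main theorem of~\cite{MP}, and shows that each tractable CSP there is in NC or P-complete. We do not know whether $\CSP(\GG)$ is in NL, that is, whether items (3) and (4) of Theorem~\ref{t:temp} give the same complexity. As a by-product we also obtain a classification over the binary branching $C$-relation (Corollary~\ref{c:phylo}).

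\subsection{Conditional equalities}
The standard reduction to a finite-domain CSP~\cite{BM} cannot give these results. It goes in one direction only, and it turns the transitivity of equality into a Horn constraint. We therefore ask when an equality between two variables can force a different equality.

Over the tournament and the graphs, any such \emph{conditional equality} simulates Horn clauses. If there is none, all forced equalities of an instance can be found by undirected connectivity, and what remains is a Boolean problem about edges. We show that this problem is easy or can be pp-constructed in the template.

Over $(\Q;<)$, the position of the forced equality matters. It yields P-hardness if it can occur away from its cause, or if equalities can spread both upwards and downwards. If they spread in one direction only, we arrive either at Horn clauses again or at $\GG$. For $\GG$, logarithmically many rounds of graph reachability find all forced equalities.

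\subsection{Outline}
Section~\ref{s:prelim} fixes notation. Section~\ref{s:cond} contains the hardness constructions common to both theorems. We prove Theorem~\ref{t:graph} in Section~\ref{s:graph} and Theorem~\ref{t:temp} in Section~\ref{s:temp}. Section~\ref{s:phylo} treats the $C$-relation.

\section{Preliminaries}\label{s:prelim}

\subsection{CSPs}
We use that undirected connectivity is in L~\cite{Rei}, that NL is closed under complement and contained in AC$^1$, and that NL, $\oplus$L, and AC$^2$ are contained in NC. Circuit classes are logspace uniform. The problem $\CSP(\Q;<)$ is digraph acyclicity, which is NL-complete.

The problem $\CSP(\Circ)$ is P-hard. Indeed, given a monotone circuit, encode an AND gate by $x\wedge y\to z$ and an OR gate by $x\wedge x\to z$ and $y\wedge y\to z$. Set the true inputs to $1$ and the output to $0$. The instance is satisfiable exactly if the circuit evaluates to false.

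\subsection{Model theory}
A structure is \emph{homogeneous} if isomorphisms between its finite substructures extend to automorphisms. It is \emph{finitely bounded} if its finite substructures are described by finitely many forbidden ones. A \emph{first-order reduct}, or just \emph{reduct}, of $\B$ has the domain of $\B$ and relations first-order definable in $\B$. Reducts of finitely bounded homogeneous structures are $\omega$-categorical, and their CSPs are in NP. The \emph{pure set} is the countably infinite structure without relations.

A relation is \emph{pp-definable} if it can be defined from atomic formulas, including equalities, by conjunction and existential quantification. We treat the coordinates of a relation as variables, and say that the relation \emph{entails} a formula if all its tuples satisfy it.

Every $\omega$-categorical structure is homomorphically equivalent to an $\omega$-categorical (possibly finite) \emph{model-complete core}, that is, a structure in which all orbits of tuples under the automorphism group are pp-definable~\cite{Bod07}.

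\subsection{Universal algebra}
A \emph{polymorphism} of $\A$ is a homomorphism $\A^k\to\A$. Polymorphisms preserve pp-definable relations. A \emph{pp-power} of $\A$ is a structure on some $A^d$ whose relations, read as relations on $A$, are pp-definable in $\A$. The structure $\A$ \emph{pp-constructs} every structure homomorphically equivalent to one of its pp-powers.

\begin{fact}[\cite{BOP}]\label{f:pp}
Pp-constructibility is transitive. If a template $\A$ pp-constructs a template $\A'$, then $\CSP(\A')$ reduces to $\CSP(\A)$. The graph $K_3$ pp-constructs all finite structures. An $\omega$-categorical model-complete core pp-constructs its expansions by finitely many singleton relations. An $\omega$-categorical structure pp-constructs $K_3$ if its polymorphisms act as projections on the classes of a pp-definable equivalence relation with at least two classes on some set of tuples.
\end{fact}

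Fact~\ref{f:pp} gives all lower bounds in Theorems~\ref{t:graph} and~\ref{t:temp}. Our task is to prove the upper bounds. For two elements they are known.

\begin{fact}[\cite{ABISV}; see also~\cite{LT}]\label{f:bool}
Consider a template on $\{0,1\}$ which has the relations $\{0\}$ and $\{1\}$ and pp-defines neither $x\wedge y\to z$ nor its dual. Then its CSP is in L, or it pp-defines $x+y+z=0$ and its CSP is in $\oplus$L, or it pp-defines $\le$ and its CSP is in NL.
\end{fact}

\section{Conditional Equalities}\label{s:cond}

We call a pair \emph{true} if its entries are equal, and write $\Delta$ for the set of true pairs. Transitivity of equality then serves as a conjunction. This idea is familiar from the P-completeness of congruence closure~\cite{Koz}. The difficulty here is that the available relations may impose side conditions on their arguments.

\begin{definition}
A \emph{conditional equality} is a relation $I(x,y,u,v)$ which entails $x=y\to u=v$. We view it as a binary relation on pairs, and put
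\[
H_I(P,Q,O)\ :\Leftrightarrow\ \exists p,q,r\ \bigl(I(P,(p,q))\wedge I(Q,(q,r))\wedge I((p,r),O)\bigr).
\]
\end{definition}

Conditional equalities are closed under composition. If $H_I(P,Q,O)$ holds and $P,Q$ are true, then $O$ is true.

Suppose that a relation $R$ of any arity entails $x=y\to u=v$, where the coordinate $u$ differs from $x,y,v$. Take two copies of $R$ which share all variables except that $u$ is renamed $u'$ in the second, and project their conjunction to $(x,y,u,u')$. The result is a conditional equality, the \emph{double of $R$ at $u$}.

\begin{lemma}\label{l:horn}
Let $\A$ be a reduct of a structure $\B$ with transitive automorphism group, and let $F$ be an $\Aut(\B)$-orbit of injective pairs. Suppose that $\A$ pp-defines $F$ and a conditional equality $I$ which contains $F\times(F\cup\Delta)$ and all constant tuples. Then $\A$ pp-constructs $\Horn$.
\end{lemma}
\begin{proof}
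Taking truth values maps the pp-power $(A^2;F,\Delta,H_I)$ homomorphically to $\Horn$. For the other direction, send $0$ to some $P_0\in F$ and $1$ to some $P_1=(c,c)$. Choose $d,d'$ with $(c,d),(d',c)\in F$, and let $P,Q,O\in\{P_0,P_1\}$. A witness $(p,q,r)$ for $H_I(P,Q,O)$ is $(c,c,d)$ if $Q=P_0$, it is $(d',c,c)$ if $P=P_0$, and it is $(c,c,c)$ if $P=Q=O=P_1$.
\end{proof}

The \emph{mirror image} of a relation or structure on $\Q$ is its image under $x\mapsto-x$. A reduct of $(\Q;<)$ which pp-defines $<$ is a model-complete core, and its mirror image is an isomorphic reduct which also pp-defines $<$. Let $R_{\min}(x,y,z)$ be the relation $y<x\vee z<x$.

\begin{lemma}\label{l:circ}
Let $\A$ be a reduct of $(\Q;<)$ which pp-defines $<$. Then $\A$ pp-constructs $\Circ$ if it pp-defines one of the following, or its mirror image:
\begin{enumerate}
\item[(a)] a conditional equality containing $(0,1,2,3)$ and $(0,0,1,1)$;
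\item[(b)] the relation $R_{\min}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $I$ be the double of the given relation at its third coordinate. It contains every tuple with $x\le y<u\le u'$ in which $x<y$ or $u=u'$. Consider the pp-power on $\Q^2$ with the unary relations $<$ and $\Delta$ and the ternary relation
\[
H_I(P,Q,O)\wedge P_1<O_1\wedge Q_1<O_1,
\]
where the index denotes the first entry. Sending a pair to its truth value and its first entry is a homomorphism to $\Circ$.

Conversely, let $\eta$ embed the lexicographic order on $\Q\times\{0,1\}$ into $\Q$. Send $(0,t)$ to $(\eta(t,0),\eta(t,1))$ and $(1,t)$ to $(\eta(t,0),\eta(t,0))$. If $(P,Q,O)$ is the image of a triple in the ternary relation of $\Circ$, then $O$ lies strictly above $P$ and $Q$. Choose $p\le q\le r$ strictly in between, with $p=q$ exactly if $P$ is true and $q=r$ exactly if $Q$ is true. These points witness $H_I(P,Q,O)$.

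(b) By Fact~\ref{f:pp} we may use the constant $0$. On pairs $(v,t)$, take the unary relations $v<0$ and $v>0$ and the ternary relation $R_{\min}(v_3,v_1,v_2)\wedge t_1<t_3\wedge t_2<t_3$. Replacing $v$ by the truth value of $v>0$ is a homomorphism to $\Circ$. A homomorphism back is $(b,t)\mapsto(e_b(t),t)$, where $e_0$ and $e_1$ are increasing injections into the negative and the positive rationals.
\end{proof}

\section{The Random Tournament and Homogeneous Graphs}\label{s:graph}

Let $\B$ be the random tournament, the random graph, or the universal homogeneous $K_n$-free graph. The \emph{label} $\lambda(x,y)\in\mathbb Z_2$ of an injective pair is $1$ if the pair is an arc or edge, and $0$ otherwise. We also allow $\B$ to be the pure set, where there are no labels.

\subsection{The classification}
We will prove the following.

\begin{theorem}\label{t:bool}
Let $\A$ be a template which is a reduct of $\B$ and does not pp-construct $\Horn$. Then $\CSP(\A)$ is in L, or $\A$ pp-constructs a template $\Af$ on $\{0,1\}$ with both singleton relations such that $\CSP(\A)$ reduces to $\CSP(\Af)$. If $\B$ is the pure set, the first alternative holds.
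\end{theorem}

Call a reduct of $\B$ an \emph{expansion} if it pp-defines all $\Aut(\B)$-orbits of pairs. An expansion is a model-complete core. It pp-defines $\neq$, which is an orbit over the pure set and is given by $\exists z\,(\lambda(x,z)=0\wedge\lambda(y,z)=1)$ otherwise.

The proof has three parts. We first pass to an expansion (Lemma~\ref{l:exp}). We then show that only injective solutions need to be considered (Lemmas~\ref{l:inert} and~\ref{l:inj}). Finally, we show that either equality of labels is pp-definable, or there is a default label which solves the problem (Lemma~\ref{l:copy}). We take the following from Mottet and Pinsker. It applies to reducts of the pure set as well, since these are reducts of the random graph.

\begin{fact}[{\cite[Sections 4 and 5]{MP}}]\label{f:MP}
Let $\A$ be a template which is a reduct of the random tournament, the random graph, or the universal homogeneous $K_n$-free graph.
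\begin{enumerate}
\item[(a)] Its model-complete core has one element or is a reduct of the same structure.
\item[(b)] If $\A$ does not pp-construct $K_3$, then $\CSP(\A)$ is in P. If moreover $\A$ pp-defines $\neq$, then it has an injective binary polymorphism.
\item[(c)] If $\A$ is a model-complete core with a polymorphism acting on the labels of injective pairs as a semilattice or majority operation, then $\A$ has bounded width and does not pp-construct $\Lin$.
\end{enumerate}
\end{fact}

\subsubsection{Model-complete cores}

\begin{lemma}\label{l:exp}
Let $\A$ be a template which is a reduct of $\B$ without a constant endomorphism. Then $\A$ pp-constructs, and is pp-constructed by, a template which is an expansion of $\B$ or of the pure set.
\end{lemma}
\begin{proof}
Over the pure set, all endomorphisms of $\A$ are injective, and $\A$ is itself an expansion~\cite{BK08}. In the other cases we may assume by Fact~\ref{f:MP}(a) that $\A$ is a model-complete core. We are done if $\Aut(\A)$ is $\Aut(\B)$ or the full symmetric group.

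The remaining groups were determined by Thomas~\cite{Tho} and Bennett~\cite{Ben}. They occur only for the random graph and the random tournament. Each of their elements $g$ satisfies
\[
\lambda(gx,gy)=\lambda(x,y)+a+b(x)+b(y)
\]
for some $a\in\mathbb Z_2$ and $b\colon B\to\mathbb Z_2$. Either $b$ can always be taken to be $0$, or the group contains the \emph{switchings}. The latter means that two injective tuples lie in one orbit whenever their labels differ by a function of the form $b(x)+b(y)$.

Fix distinct points $c_1,c_2,c_3$, and let $X$ be the set of all other points. On $X$ put
\[
\lambda'(x,y):=\lambda(x,y)+\lambda(c_1,x)+\lambda(c_1,y)
\]
if the group contains the switchings, and $\lambda':=\lambda$ otherwise. If $g$ fixes $c_1,c_2,c_3$, then summing the first displayed equation over their three pairs gives $a=0$. Hence the stabilizer of these points preserves $\lambda'$.

The set $Y$ of all $x\in X$ with $\lambda(c_i,x)=0$ for $i=1,2,3$ induces a copy of $\B$, and $\lambda'=\lambda$ on $Y$. Let $D$ be the orbit of the stabilizer which contains $Y$, and let $O_p$ be the orbit containing the pairs from $Y$ with label $p$. Let $\A'$ have the relations of $\A$ restricted to $D$, together with $O_0$ and $O_1$. By Fact~\ref{f:pp}, $\A$ pp-constructs $\A'$.

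The expansion $\A^+:=(\A,\lambda^{-1}(0),\lambda^{-1}(1))$ maps to $\A'$ by an isomorphism of $\B$ with $Y$. Conversely, $(X,\lambda')$ is a countable graph or tournament, so it has an embedding $h$ into $\B$. The labels of a tuple $t$ and of $h(t)$ are equal or differ by a switching, so $t$ and $h(t)$ lie in one $\Aut(\A)$-orbit. Thus $h$ maps $\A'$ homomorphically to $\A^+$.
\end{proof}

\subsubsection{Long paths}
The next lemma removes side conditions. Similar path arguments appear in~\cite{MP}. Two pairs are \emph{disjoint} if they share no point.

\begin{lemma}\label{l:path}
Let $O_0,\dots,O_4$ be $\Aut(\B)$-orbits of pairs, and let $S$ be an $\Aut(\B)$-invariant binary relation on pairs. Suppose that for $1\le i\le4$ it relates some pair in $O_{i-1}$ to a disjoint pair in $O_i$. Then the fourfold composition $S^{\circ4}$ contains $O_0\times O_4$.
\end{lemma}
\begin{proof}
Given $P_0\in O_0$ and $P_4\in O_4$, add mutually disjoint pairs $P_1,P_2,P_3$ of new points. Label the points of $P_{i-1}$ and $P_i$ like the $i$-th given tuple of $S$, and complete with non-edges or with arbitrary arcs. In the graph case, a clique containing a new point lies within two consecutive pairs, so no forbidden clique arises. By universality and homogeneity, this finite structure embeds into $\B$ over the points of $P_0$ and $P_4$.
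\end{proof}

\subsubsection{Injective solutions}
Until the end of the proof of Theorem~\ref{t:bool}, the template $\A$ is an expansion of $\B$ which does not pp-construct $\Horn$. Then it does not pp-construct $K_3$, so it has an injective binary polymorphism $g$. Applying $g$ repeatedly shows that every non-empty pp-definable relation contains a tuple which satisfies only the entailed equalities.

\begin{lemma}\label{l:inert}
Let $R$ be a pp-definable relation containing an injective tuple $t$ and a tuple $s$ with $s_x=s_y$, where $x,y$ are distinct coordinates. Then $R$ contains a tuple whose only equality is $x=y$.
\end{lemma}
\begin{proof}
Otherwise $R$ entails $x=y\to u=v$ for distinct coordinates $u,v$ with $u\notin\{x,y\}$. Let $F$ be the orbit of $(t_x,t_y)$.

If $\B$ is $K_n$-free, we can choose $t$ so that $F$ consists of the non-edges. For suppose that all injective tuples of $R$ have an edge at $(x,y)$. For all $\alpha,\beta\in\Aut(\B)$, the tuples $g(\alpha s,\beta t)$ and $g(\beta t,\alpha s)$ are injective and lie in $R$. So $g$ yields an edge when applied, in either order, to a true pair and an edge. It also preserves edges. If $K$ is a clique of size $n-1$, then $g(K\times K)$ is therefore a clique of size $(n-1)^2\ge n$, which is impossible.

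Let $S$ be the double of $R$ at $u$. There is a new point $u'$ with $(t_u,u')\in F$ which has the same labels as $t_u$ towards the other entries of $t$. In the $K_n$-free case this holds because a non-adjacent twin creates no larger clique. Using $u'$, or $t_u$ itself, in the second copy of $R$, we see that $S$ relates a pair in $F$ to a disjoint pair in $F$ and to a disjoint pair in $\Delta$. By Lemma~\ref{l:path}, $S^{\circ4}$ contains $F\times(F\cup\Delta)$.

Moreover, $S$ contains $(s_x,s_x,s_u,s_u)$. So $S^{\circ4}$ contains the constant tuples: directly if $s_x=s_u$, and by Lemma~\ref{l:path} otherwise. By Lemma~\ref{l:horn}, $\A$ pp-constructs $\Horn$, a contradiction.
\end{proof}

To \emph{contract} an instance, join two variables whenever some constraint has them at two coordinates whose equality is entailed by its relation, and identify the variables in each connected component. This preserves satisfiability and can be done in logarithmic space.

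\begin{lemma}\label{l:inj}
If the contraction of an instance is satisfiable, then it has an injective solution.
\end{lemma}
\begin{proof}
Give each constraint of the original instance its own variables, repeating a variable exactly where the relation entails equality. Each of these constraints has an injective solution. These solutions can be moved apart by automorphisms, so their conjunction has an injective solution as well.

Up to unconstrained variables, the contraction arises from this conjunction by identifying two variables at a time. All intermediate instances are satisfiable, because the last one is. Applying Lemma~\ref{l:inert} to their solution sets shows inductively that each has an injective solution.
\end{proof}

\subsubsection{Copying labels}
Suppose now that $\B$ is not the pure set. Add to $\A$ the full binary relation and, in the $K_n$-free case, the full $n$-ary relation. After contracting an instance, impose these on all tuples of distinct variables.

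Let $\Af$ have the relations $\{0\}$ and $\{1\}$ and the following further relations. For each relation of $\A$ and each identification of its coordinates which leaves at least two, take the set of label vectors of the injective tuples of the resulting relation. Introduce a Boolean variable for each ordered pair of distinct variables of the contracted instance. The full relations ensure that a Boolean solution describes a structure which embeds into $\B$. Constraints on a single variable can be checked directly. By homogeneity and Lemma~\ref{l:inj}, this reduces $\CSP(\A)$ to $\CSP(\Af)$.

Let $\Theta$ be the relation which holds for two injective pairs if they have the same label.

\begin{lemma}\label{l:copy}
The relation $\Theta$ is pp-definable in $\A$, or $\CSP(\A)$ is in L.
\end{lemma}
\begin{proof}
A \emph{step from $p$ to $q$} is a pp-definable binary relation on injective pairs with two properties. First, either the related pairs are always disjoint, or they always have the form $(x,y),(z,x)$ with $x,y,z$ distinct. Second, the labels $(p,q)$ and $(p+1,q+1)$ occur, but $(p,q+1)$ does not. The steps define a digraph on $\mathbb Z_2$.

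Suppose this digraph has a closed walk at $p$. We may take it of length at least $2$. Let $S$ be the composition of its steps. Then the labels $(p,p+1)$ do not occur in $S$. Realize the steps one after another, always using new points. After two steps both initial points have been replaced, so $S$ relates disjoint pairs with labels $(p,p)$, and also disjoint pairs with labels $(p+1,p+1)$. By Lemma~\ref{l:path}, $S^{\circ4}$ contains $\Theta$. Its intersection with its converse equals $\Theta$.

Now suppose there is no closed walk. In the graph case, let $p$ be a label at which no step starts. In the tournament case, exchanging the two pairs and reversing both turns a step from $p$ to $q$ into a step from $q$ to $p$. So there are no steps at all, and we put $p:=0$.

We claim the following. Let $R$ be a pp-definable relation of injective tuples, let $t\in R$, and let $e$ be a pair of coordinates which has label $p$ in some tuple of $R$. Then $R$ has a tuple with label $p$ at $e$ and with the labels of $t$ on all other two-element sets of coordinates.

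To see this, assume that $t$ has label $p+1$ at $e$. Choose $s\in R$ with label $p$ at $e$ which agrees with $t$ on a maximal family $D$ of two-element sets. Suppose that some set $f$ other than $e$ is not in $D$. Restrict $R$ to the tuples which agree with $t$ on $D$, and project to $e$ and $f$, oriented as in the definition of a step. The tuples $s$ and $t$ differ at both $e$ and $f$. By maximality, the label of $s$ at $e$ forces the label of $s$ at $f$. So we have obtained a step, which in the graph case starts at $p$. This contradiction proves the claim.

Order the variables of a contracted instance. For $x$ before $y$, give $(x,y)$ the label $p$, unless some single constraint has no injective solution with that label there; in that case give it the label $p+1$. Any injective solution agrees with this labelling on the pairs of the second kind. By the claim, its other labels can be changed to $p$ one at a time without violating a constraint. So the instance is satisfiable exactly if this labelling satisfies all constraints, which can be tested in logarithmic space.
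\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:bool}]
A constant endomorphism makes the CSP trivial. Otherwise pass to an expansion by Lemma~\ref{l:exp}. Over the pure set, Lemma~\ref{l:inj} shows that it suffices to test one injective assignment of the contracted instance, so the CSP is in L. In the other cases we have a reduction to $\CSP(\Af)$, and by Lemma~\ref{l:copy} we may assume that $\Theta$ is pp-definable.

The preimage under $\lambda$ of each relation of $\Af$ is then pp-definable: quantify an injective tuple of the corresponding relation, and link its pairs to the free pairs by $\Theta$. These preimages form a pp-power homomorphically equivalent to $\Af$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:graph}]
Items (1) and (2) follow from Facts~\ref{f:pp} and~\ref{f:MP}(b). Suppose that $\A$ does not pp-construct $\Horn$. If $\CSP(\A)$ is in L, all remaining upper bounds hold. Otherwise, by the preceding proof, we may assume that $\A$ is an expansion which pp-defines $\Theta$. By Fact~\ref{f:bool} there are two cases.

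If $\Af$ pp-defines $x+y+z=0$ and its CSP is in $\oplus$L, then item (3) is the first applicable one, and it holds.

Otherwise $\Af$ pp-defines $\le$ and its CSP is in NL. The polymorphisms of $\A$ act on the two classes of $\Theta$ by idempotent monotone operations. By Fact~\ref{f:pp}, these are not all projections. By Post's description of the clones on $\{0,1\}$, they include a semilattice or majority operation. So $\A$ does not pp-construct $\Lin$, by Fact~\ref{f:MP}(c). Hence item (4) is the first applicable one, and it holds.
\end{proof}

\section{Temporal CSPs}\label{s:temp}

An \emph{Ord-Horn clause} has the form
\[
(x_1=y_1\wedge\dots\wedge x_m=y_m)\to u\le v
\qquad\text{or}\qquad
(x_1=y_1\wedge\dots\wedge x_m=y_m)\to u<v,
\]
where $m\ge0$ and variables may repeat~\cite{NB}. Clauses of the second form are \emph{strict}. By an \emph{inequality} we mean a formula $u\le v$. A relation is \emph{Ord-Horn} if it is defined by a conjunction of Ord-Horn clauses. The main work of this section is the following.

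\begin{theorem}\label{t:struct}
Let $\A$ be a template which is a reduct of $(\Q;<)$, pp-defines $<$, and pp-constructs neither $\Horn$ nor $\Circ$. Then one of the following holds.
\begin{enumerate}
\item Every relation of $\A$ is a conjunction of inequalities and strict clauses.
\item After possibly passing to the mirror image, $\A$ pp-defines $G$, and every relation of $\A$ is pp-definable from $G$ and strict clauses.
\end{enumerate}
\end{theorem}

We first show that all pp-definable relations are Ord-Horn (Lemma~\ref{l:oh}). If merging two adjacent values of a tuple never forces further merges, we obtain (1) (Lemma~\ref{l:tame}). Otherwise, merges spread in one direction only (Lemma~\ref{l:up}). This restricts the non-strict clauses needed to define a relation (Lemma~\ref{l:local}), and those that remain can be expressed by $G$ (Lemma~\ref{l:cascade}). The algorithms follow in Section~\ref{s:alg}.

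We start from the classification of Bodirsky and K\'ara.

\begin{fact}[{\cite{BK}; see also \cite[Chapter 12]{Bod21} and \cite[Section 6]{MP}}]\label{f:BK}
Let $\A$ be a template which is a reduct of $(\Q;<)$ and does not pp-construct $K_3$. Then $\CSP(\A)$ is in P. Moreover, $\A$ has a constant endomorphism, is a reduct of the pure set, or pp-defines $<$. In the last case, $\A$ or its mirror image has one of the binary polymorphisms $pp$ and $ll$.
\end{fact}

We need only two properties shared by $f=pp$ and $f=ll$. We have $f(a,b)<f(a',b')$ whenever $a\le0<a'$, and also whenever $a,a'>0$ and $b<b'$. Throughout Sections~\ref{s:oh}--\ref{s:def}, $\A$ satisfies the hypotheses of Theorem~\ref{t:struct}.

\subsection{Ord-Horn relations}\label{s:oh}
We consider tuples up to automorphisms of $(\Q;<)$. Write $s*t$ for the tuple ordered like $s$, with ties broken by $t$. Let $R_t$ be the set of tuples in $R$ which satisfy all equalities of $t$. For a set $K$ of coordinates, let $R_K$ be the set of tuples in $R$ which are constant on $K$. We use four elementary properties.
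\begin{enumerate}
\item[(O1)] If $s$ and $t$ satisfy an Ord-Horn clause, then so does $s*t$.
\item[(O2)] A relation $R$ is Ord-Horn if and only if it contains every $t$ such that $R_t\ne\emptyset$ and $t$ satisfies all inequalities entailed by $R_t$.
\item[(O3)] A non-empty Ord-Horn relation contains every tuple which satisfies all its entailed inequalities and only its entailed equalities. In particular, for each coordinate $y$ it contains a tuple in which every $z$ lies strictly above $y$, unless $z\le y$ is entailed.
\item[(O4)] Let $R$ be Ord-Horn, let $t$ satisfy all strict clauses entailed by $R$, and suppose that $s*t\in R$ for all $s\in R_t$. Then $t\in R$.
\end{enumerate}

Property (O1) holds because the equalities of $s*t$ are those common to $s$ and $t$.

For (O2), let $t$ be as stated, and take a defining clause of $R$ whose premise holds in $t$. Its conclusion is entailed by $R_t$, so $t_u\le t_v$. If the conclusion is strict, then $t_u\ne t_v$, since $R_t\neq\emptyset$. Conversely, under the stated condition every $t\notin R$ violates an entailed clause whose premise lists the equalities of $t$; if $R_t=\emptyset$, use the conclusion $u<u$. Property (O3) is the case $R_t=R$ of (O2).

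For (O4), the strict clauses give $R_t\ne\emptyset$. Suppose that $R_t$ entails $u\le v$. If it entails $u<v$, then $t_u<t_v$ by a strict clause. Otherwise some $s\in R_t$ has $s_u=s_v$, and $s*t\in R_t$ gives $t_u\le t_v$. Now apply (O2).

The role of $R_{\min}$ in the next lemma is known from~\cite{BR}. We include a short proof.

\begin{lemma}\label{l:oh}
Every relation pp-definable in $\A$ is Ord-Horn.
\end{lemma}
\begin{proof}
Being Ord-Horn is invariant under mirroring, so we may assume that $\A$ has a polymorphism $f\in\{pp,ll\}$. Let $R$ be a counterexample of least arity, and let $t\notin R$ witness the failure of the condition in (O2). Then $t$ is injective, since otherwise we could identify coordinates. Hence $R_t=R$. By minimality and (O2), each proper projection of $t$ lies in the corresponding projection of $R$.

Let $x$ be the coordinate where $t$ is least. No $a\in R$ has its unique minimum at $x$. Indeed, we could assume that $a_x=0$ and choose $b\in R$ agreeing with $t$ outside $x$; then $f(a,b)\in R$ would be ordered like $t$.

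The arity is at least $3$. A non-empty unary relation is full, and a binary $R$ would entail $y\le x$ for its other coordinate $y$, which $t$ violates. Choose two further coordinates $y,z$. Require all remaining coordinates to be greater than $x$, and project to obtain $S(x,y,z)$. This relation entails $y\le x\vee z\le x$. A tuple of $R$ agreeing with $t$ outside $y$ gives a tuple of $S$ with $y\le x<z$. Symmetrically, $S$ has a tuple with $z\le x<y$. Therefore
\[
\exists x',y',z'\ \bigl(S(x',y',z')\wedge x'<x\wedge y<y'\wedge z<z'\bigr)
\]
defines $R_{\min}$, contradicting Lemma~\ref{l:circ}(b).
\end{proof}

\subsection{Collapses}
The \emph{classes} of a tuple are the maximal sets of coordinates on which it is constant. Between consecutive classes lies a \emph{gap}, and \emph{closing} the gap merges the two classes. A tuple $a$ \emph{refines} $s$ if $s$ arises from $a$ by closing gaps. A tuple lies \emph{between} $a$ and $s$ if it is refined by $a$ and refines $s$.

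\begin{definition}
A \emph{configuration} $(R,a,s,\gamma)$ consists of a pp-definable relation $R$, tuples $a,s\in R$ such that $a$ refines $s$, and a gap $\gamma$ of $a$ which is closed in $s$. It is a \emph{collapse} if closing only $\gamma$ in $a$ gives a tuple outside $R$.
\end{definition}

\begin{lemma}\label{l:tame}
If there is no collapse, then every pp-definable relation $R$ is a conjunction of inequalities and strict clauses.
\end{lemma}
\begin{proof}
Let $t$ satisfy the inequalities and strict clauses entailed by $R$, and let $s\in R_t$. By (O4) it suffices to show that $s*t\in R$. This tuple satisfies the entailed inequalities. Split its classes along a linear extension of those inequalities, keeping only the entailed equalities. By (O3), this gives some $a\in R$ refining $s*t$. Now $s*t$ lies between $a$ and $s$. Since there is no collapse, we can reach it from $a$ by closing one gap at a time without leaving $R$.
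\end{proof}

\begin{lemma}\label{l:up}
Suppose there is a collapse. Then, after possibly passing to the mirror image, $\A$ pp-defines $G$ and the following holds. For every configuration $(R,a,s,\gamma)$, some tuple of $R$ between $a$ and $s$ arises from $a$ by closing a run of consecutive gaps whose lowest member is $\gamma$.
\end{lemma}
\begin{proof}
In any configuration we may identify and permute coordinates so that $a_1<\dots<a_k$. We call the coordinates $z_1,\dots,z_k$, and number the gaps so that gap $i$ separates $z_i$ from $z_{i+1}$. Let $\gamma$ be gap $i$.

We first show that $\le$ is pp-definable. Suppose not, and take a collapse. By (O2), the relation $R\wedge z_i=z_{i+1}$ entails $z_u\le z_v$ for some $v<u$ with $(v,u)\ne(i,i+1)$. As $s$ is weakly increasing, $s_u=s_v$. The projection of this relation to $(z_u,z_v)$ is not $\le$, so it is equality. Thus $R$ entails $z_i=z_{i+1}\to z_u=z_v$.

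If $s_u\ne s_i$, then the projection of $R$ to these four coordinates contradicts Lemma~\ref{l:circ}(a). If $s_u=s_i$, then its projection $S$ to these three or four coordinates contains a constant tuple and an injective tuple. It entails no inequality between distinct coordinates, since that would give a pp-definition of $\le$. By (O3), $S$ contains all injective tuples. Let $S'$ be its double at one of $z_u,z_v$ which differs from $z_i,z_{i+1}$. Then $S'$ contains the constant tuples and relates every injective pair to every pair disjoint from it. So $S'\circ S'$ satisfies the hypothesis of Lemma~\ref{l:horn} with $F={<}$, a contradiction.

Now take any configuration. Using $\le$, restrict $R$ to weakly increasing tuples. By (O1), there is a finest tuple $c\in R$ in which gap $i$ is closed. It lies between $a$ and $s$, and $R$ entails $z_i=z_{i+1}\to z_j=z_{j+1}$ for each gap $j$ closed in $c$. By Lemma~\ref{l:circ}(a), no open gap of $c$ separates such a $j$ from $i$. Hence the closed gaps of $c$ form a run containing $i$.

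If gap $i+1$ belongs to this run, let $S$ be the projection of $R$ to $(z_i,z_{i+1},z_{i+2})$. It contains the increasing and the constant triples, and $\exists z'\,(S(x,y,z')\wedge z\le z')$ defines $G$. Likewise, if gap $i-1$ belongs to the run, the mirror image of $G$ is pp-definable. For a collapse, one of these happens.

But $G$ and its mirror image are not both pp-definable. Together they define the relation $x<y\vee x=y=u=v$, to which Lemma~\ref{l:horn} applies. So we may assume that $G$ is pp-definable and its mirror image is not. Then in every configuration the run starts at $i$.
\end{proof}

\subsection{Definitions from $G$}\label{s:def}
In this subsection we assume the conclusion of Lemma~\ref{l:up}. A \emph{local clause} is given by a non-empty set $K$ of coordinates and a coordinate $z$. It states that if all coordinates in $K$ are equal, then $z$ is at most their common value.

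\begin{lemma}\label{l:local}
Every pp-definable relation $R$ is a conjunction of local clauses and strict clauses.
\end{lemma}
\begin{proof}
By (O1) and (O4), it suffices to prove the following: if $t$ satisfies the local clauses entailed by $R$ and refines some $s\in R$, then $t\in R$. Choose such an $s$ with as many classes as possible. Suppose that some class $C$ of $s$ is split in $t$, and let $K$ be the lowest class of $t$ within $C$.

For $z\in C\setminus K$, the tuple $t$ violates the local clause given by $K$ and $z$, so $R$ does not entail it. By (O3), applied to $R_K$, there is $b\in R_K$ in which all of $C\setminus K$ lies above $K$. Then $s*b$ lies in $R$, refines $s$, and has $K$ as its lowest class within $C$. Among the tuples with these three properties, choose $a$ with as few classes as possible. Let $\delta$ be the gap of $a$ directly above $K$.

Suppose that another gap $\gamma$ of $a$ is closed in $s$. Either $\gamma$ lies above $\delta$, or it lies in a lower class of $s$ and is separated from $\delta$ by a gap which is open in $s$. In both cases the run provided by Lemma~\ref{l:up} misses $\delta$. Closing it contradicts the choice of $a$.

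So $a$ is obtained from $s$ by splitting $C$ into $K$ and $C\setminus K$. It is refined by $t$ and has more classes than $s$, a contradiction.
\end{proof}

Define the \emph{cascade} $C_m$ by
\[
C_m(y,w_1,\dots,w_m)\ :\Leftrightarrow\ \bigwedge_{j=1}^m\bigl(y=w_1=\dots=w_{j-1}\to w_j\le y\bigr).
\]
Cascades are pp-definable from $G$. Indeed, $C_1(y,w)$ is $G(w,y,w)$, and for $m\ge2$,
\[
C_m(y,w_1,\dots,w_m)\ \Leftrightarrow\ \exists y'\,\bigl(G(w_1,y,y')\wedge C_{m-1}(y',w_2,\dots,w_m)\bigr).
\]
If $w_1>y$, both sides fail. If $w_1<y$, both hold, with $y'$ large. If $w_1=y$, they agree because $C_{m-1}$ is preserved by increasing its first argument.

\begin{lemma}\label{l:cascade}
Every local clause entailed by a pp-definable relation $R$ is implied by a strict clause or a cascade which is also entailed by $R$.
\end{lemma}
\begin{proof}
Let the clause be given by $K$ and $z$. If no tuple of $R$ is constant on $K\cup\{z\}$, then $R$ entails the strict version of the clause. So assume there is such a tuple. Choose a minimal $Y\subseteq K$ such that $R$ entails
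\[
\Bigl(\bigwedge_{k\in K}k\ge0\ \wedge\ \bigwedge_{y\in Y}y=0\Bigr)\to z\le0.
\]
The set $K$ has this property. The empty set does not, because tuples can be shifted upwards.

Suppose that $Y$ contains distinct $y_1,y_2$. Restrict $R$ by requiring that $K\cup\{z\}$ be non-negative and that $Y\setminus\{y_1,y_2\}$ be zero. Let $S(y_1,y_2,z)$ be the projection of the result. It entails $y_1=y_2=0\to z=0$. It contains $(0,0,0)$, and by minimality it contains tuples with signs $(0,+,+)$ and $(+,0,+)$. On non-negative arguments, $G(0,p,q)$ says $p=0\to q=0$. Hence, on non-negative arguments,
\[
\exists y_1,y_2,z\ \bigl(S(y_1,y_2,z)\wedge G(0,p,y_1)\wedge G(0,q,y_2)\wedge G(0,z,r)\bigr)
\]
defines exactly $p=q=0\to r=0$. Reading zero as $1$ and positive numbers as $0$, we see that $(\A,\{0\})$ pp-constructs $\Horn$. By Fact~\ref{f:pp} so does $\A$, a contradiction.

Thus $Y=\{y\}$. By homogeneity, every tuple of $R$ in which $y$ is least among $K$ satisfies $z\le y$. Choose a maximal sequence $y=w_0,w_1,\dots,w_m$ of distinct members of $K$ such that $R$ entails $w_0=\dots=w_{j-1}\to w_j\le y$ for $1\le j\le m$. Let $W$ be the set of its members.

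Take the tuple $b\in R_W$ provided by (O3) for the coordinate $y$. By maximality, $K\setminus W$ lies above $y$ in $b$. So $b_z\le b_y$, which by the choice of $b$ means that $R_W$ entails $z\le y$. Hence $R$ entails $C_{m+1}(y,w_1,\dots,w_m,z)$, and this cascade implies the given clause.
\end{proof}

Theorem~\ref{t:struct} follows from Lemmas~\ref{l:tame}, \ref{l:up}, \ref{l:local}, and~\ref{l:cascade}.

\subsection{Guarded reachability}\label{s:alg}
A \emph{guarded graph} is a finite set with a family of triples $(x,y,z)$. Each triple provides a \emph{plain arc} $y\to x$ and a \emph{guarded arc} $y\to z$. The \emph{closure} is the least set of arcs which contains the plain arcs, and which contains the guarded arc of $(x,y,z)$ whenever it has a walk from $x$ to $y$. We write $p\reach q$ if the closure has a walk, possibly empty, from $p$ to $q$. An ordinary arc $y\to x$ is represented by the triple $(x,y,x)$.

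\begin{proposition}\label{p:red}
Satisfiability of conjunctions of $G$-constraints and strict clauses is logspace equivalent both to $\CSP(\GG)$ and to the complement of the problem of deciding $p\reach q$. Satisfiability of conjunctions of inequalities and strict clauses is in NL.
\end{proposition}
\begin{proof}
The $G$-constraints form a guarded graph. By induction on the closure, $p\reach q$ implies $p\ge q$ in every solution. Call a strict clause \emph{active} if $x\reach y$ and $y\reach x$ for each of its premises $x=y$. For each active clause with conclusion $u<v$, add a \emph{strict arc} $v\to u$ to the closure, without activating further guarded arcs.

If a strict arc lies on a cycle, there is no solution. Otherwise the strong components are those of the closure. Give them distinct rational values which decrease along arcs. Two variables are then equal exactly if they reach each other, and all constraints hold. In particular, $p\reach q$ holds exactly if the $G$-constraints together with $p<q$ are unsatisfiable.

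It remains to reduce the existence of such a cycle to a single question $p\reach q$. Let there be $N$ variables. Form an acyclic digraph with a source, a sink, and vertices $(v,j,p)$ for variables $v,p$ and $1\le j\le N$. Its arcs, which may be parallel, carry tests:
\begin{itemize}
\item for each strict clause with conclusion $u<v$, an arc from the source to $(v,1,u)$ tests that the clause is active;
\item for all $p,q$, arcs from $(v,j,p)$ to $(v,j+1,q)$ test $p\reach q$;
\item for each strict clause with conclusion $q<p$, arcs from $(v,j,p)$ to $(v,j+1,q)$ test that the clause is active;
\item arcs from $(v,N,v)$ to the sink carry no test.
\end{itemize}
The cycle exists exactly if some path from source to sink passes all its tests. Each test is a conjunction of statements $x\reach y$. Replace its arc by a series of fresh copies of the guarded graph, one for each statement, entered at $x$ and left at $y$. No walk leaves a copy and returns to it, so the closure within each copy is unchanged. This gives the reduction.

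If all $G$-constraints are inequalities, the result is an ordinary reachability problem. The last statement follows because NL is closed under complement.
\end{proof}

Activating guarded arcs directly from the definition can take linearly many rounds. The algorithm below follows a whole chain of activations around one vertex in a single round. Its analysis uses heavy paths, as in~\cite{ST}.

\begin{proposition}\label{p:ac2}
The relation $\reach$ can be computed in AC$^2$.
\end{proposition}
\begin{proof}
Let $E_0$ be the set of plain arcs. Given $E_r$ and a vertex $t$, let $E_r(t)$ consist of $E_r$ and the guarded arcs of those triples $(x,y,z)$ for which $x$ reaches $t$ in $E_r$. Obtain $E_{r+1}$ from $E_r$ by adding, for every $t$, all arcs of $E_r(t)$ whose tail is reachable from $t$ in $E_r(t)$. One round consists of two stages of reachability computations, so it is in AC$^1$.

All added arcs belong to the closure. To see this, follow a walk from $t$ in $E_r(t)$. When it uses a new guarded arc, of a triple $(x,y,z)$, we have $x\reach t\reach y$ by induction.

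We show that $\lfloor\log_2N\rfloor+1$ rounds suffice for $N$ vertices. Consider the following sequential process on partitions, starting from singletons. An arc is \emph{available} if it is plain, or if it is the guarded arc of a triple $(x,y,z)$ with $x,y$ in one block. As long as the available arcs form a simple cycle through two or more blocks, merge the blocks on one such cycle.

At the end, the blocks are the strong components of the available arcs. If $x$ then reaches $y$ for a triple $(x,y,z)$, the plain arc $y\to x$ puts them in one block. So all arcs of the closure are finally available, and it suffices to prove the following claim.

\emph{Claim.} If $K$ is a block at some stage and $|K|<2^r$, then the vertices of $K$ reach each other in $E_r$, and $E_r$ contains the guarded arcs of all triples $(x,y,z)$ with $x,y\in K$.

The claim is vacuous for $r=0$. Assume it for $r$, and let $|K|<2^{r+1}$. Trace the formation of $K$ backwards, always choosing a largest merged block. This gives a chain
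\[
\{t\}=K_0\subset K_1\subset\dots\subset K_m=K.
\]
The other blocks merged into $K_j$ have fewer than $2^r$ elements; call them \emph{light}. We show by induction on $j$ that every vertex of $K_j$ reaches $t$ in $E_r$ and is reached from $t$ in $E_r(t)$. This is clear for $j=0$.

Consider the cycle which forms $K_j$. By the claim for $r$, the vertices of each light block reach each other in $E_r$, and the arc of the cycle leaving that block lies in $E_r$. So all light blocks reach $K_{j-1}$, and hence $t$, in $E_r$. The arc of the cycle leaving $K_{j-1}$ is plain, or belongs to a triple with $x\in K_{j-1}$. In either case it lies in $E_r(t)$. So $t$ reaches all light blocks in $E_r(t)$, which completes the induction on $j$.

The statement for $j=m$ and the definition of $E_{r+1}$ give the claim for $r+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:temp}]
Items (1) and (2) follow from Facts~\ref{f:pp} and~\ref{f:BK}. The problem $\CSP(\GG)$ contains $\CSP(\Q;<)$, so it is NL-hard. It lies in AC$^2$ by Propositions~\ref{p:red} and~\ref{p:ac2}.

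Suppose that $\A$ pp-constructs neither $\Horn$ nor $\Circ$. If it has a constant endomorphism, its CSP is trivial. If it is a reduct of the pure set, its CSP is in L by Theorem~\ref{t:bool}. In these cases all remaining upper bounds hold.

Otherwise $\A$ pp-defines $<$, so item (3) or (4) is the first applicable one. In case (1) of Theorem~\ref{t:struct}, $\CSP(\A)$ is in NL by Proposition~\ref{p:red}, which gives the upper bound in either item. In case (2), $\A$ pp-constructs $\GG$, so item (3) applies, and $\CSP(\A)$ reduces to $\CSP(\GG)$ by Proposition~\ref{p:red}.
\end{proof}

\section{Phylogeny CSPs}\label{s:phylo}

The homogeneous binary branching $C$-relation $(\mathbb L;C)$ describes the leaves of rooted binary trees. For distinct leaves, $xy|z$ means that $z$ is not a descendant of the youngest common ancestor of $x$ and $y$.

\begin{corollary}\label{c:phylo}
If a template $\A$ is a first-order reduct of $(\mathbb L;C)$, then $\CSP(\A)$ is in L, P-complete, or NP-complete.
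\end{corollary}
\begin{proof}
By Bodirsky, Jonsson, and Pham~\cite{BJP16,BJP17}, $\CSP(\A)$ is NP-complete, or it is in P and one of the following holds: $\A$ has a constant endomorphism; $\A$ is homomorphically equivalent to a reduct of the pure set; or $\A$ is a model-complete core with the same automorphisms as $(\mathbb L;C)$. The first case is trivial, and Theorem~\ref{t:bool} settles the second.

In the third, $xy|z$ is pp-definable, and we may fix a leaf $r$ as a constant. The points where the other leaves branch off the path to $r$ form a dense order without endpoints. So there is a surjection $d\colon\mathbb L\setminus\{r\}\to\Q$ such that $d(y)<d(x)$ if and only if $xr|y$. On its pp-definable domain, consider
\[
\exists w,y'\ \bigl(d(y)<d(y')\wedge d(z)<d(w)\wedge xw|y'\bigr).
\]
Suppose this holds and $d(x)\le d(z)$. Then the common ancestor of $x$ and $w$ is the branching point of $x$, so $d(y)<d(y')<d(x)$. Conversely, if $d(y)<d(x)$, choose $d(y')$ in between and $d(w)$ large. If $d(z)<d(x)$, choose $w$ with $xw|r$ and $d(y')$ large. Thus the formula defines the preimage of $R_{\min}$ under $d$. Hence $\A$ pp-constructs $(\Q;<,R_{\min})$, and $\CSP(\A)$ is P-hard by Lemma~\ref{l:circ}(b).
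\end{proof}

\begin{thebibliography}{BMPP19}
\bibitem[ABI$^+$09]{ABISV} E. Allender, M. Bauland, N. Immerman, H. Schnoor, and H. Vollmer. The complexity of satisfiability problems: refining Schaefer's theorem. \emph{J. Comput. Syst. Sci.}, 75(4), 2009.
\bibitem[Ben97]{Ben} J. H. Bennett. \emph{The reducts of some infinite homogeneous graphs and tournaments}. PhD thesis, Rutgers University, 1997.
\bibitem[BJP16]{BJP16} M. Bodirsky, P. Jonsson, and T. V. Pham. The reducts of the homogeneous binary branching $C$-relation. \emph{J. Symb. Log.}, 81(4), 2016.
\bibitem[BJP17]{BJP17} M. Bodirsky, P. Jonsson, and T. V. Pham. The complexity of phylogeny constraint satisfaction problems. \emph{ACM Trans. Comput. Log.}, 18(3), 2017.
\bibitem[BK08]{BK08} M. Bodirsky and J. K\'ara. The complexity of equality constraint languages. \emph{Theory Comput. Syst.}, 43(2), 2008.
\bibitem[BK10]{BK} M. Bodirsky and J. K\'ara. The complexity of temporal constraint satisfaction problems. \emph{J. ACM}, 57(2), 2010.
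\bibitem[BM16]{BM} M. Bodirsky and A. Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. In \emph{LICS}, 2016.
\bibitem[BMPP19]{BMPP} M. Bodirsky, B. Martin, M. Pinsker, and A. Pongr\'acz. Constraint satisfaction problems for reducts of homogeneous graphs. \emph{SIAM J. Comput.}, 48(4), 2019.
\bibitem[Bod07]{Bod07} M. Bodirsky. Cores of countably categorical structures. \emph{Log. Methods Comput. Sci.}, 3(1), 2007.
\bibitem[Bod21]{Bod21} M. Bodirsky. \emph{Complexity of Infinite-Domain Constraint Satisfaction}. Cambridge University Press, 2021.
\bibitem[BOP18]{BOP} L. Barto, J. Opr\v{s}al, and M. Pinsker. The wonderland of reflections. \emph{Israel J. Math.}, 223(1), 2018.
\bibitem[BP15]{BP} M. Bodirsky and M. Pinsker. Schaefer's theorem for graphs. \emph{J. ACM}, 62(3), 2015.
\bibitem[BPP21]{BPP} M. Bodirsky, M. Pinsker, and A. Pongr\'acz. Projective clone homomorphisms. \emph{J. Symb. Log.}, 86(1), 2021.
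\bibitem[BR22]{BR} M. Bodirsky and J. Rydval. On the descriptive complexity of temporal constraint satisfaction problems. \emph{J. ACM}, 70(1), 2022.
\bibitem[Bul17]{Bul} A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.
\bibitem[DW26]{DW} L. Dorochko and M. Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.
\bibitem[Koz77]{Koz} D. Kozen. Complexity of finitely presented algebras. In \emph{STOC}, 1977.
\bibitem[KP18]{KP} M. Kompatscher and T. V. Pham. A complexity dichotomy for poset constraint satisfaction. \emph{IfCoLog J. Log. Appl.}, 5(8), 2018.
\bibitem[LT09]{LT} B. Larose and P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theoret. Comput. Sci.}, 410(18), 2009.
\bibitem[MNP23]{MNP} A. Mottet, T. Nagy, and M. Pinsker. An order out of nowhere: a new algorithm for infinite-domain CSPs. arXiv:2301.12977, 2023.
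\bibitem[MP20]{MP} A. Mottet and M. Pinsker. Smooth approximations and CSPs over finitely bounded homogeneous structures. arXiv:2011.03978, 2020.
\bibitem[NB95]{NB} B. Nebel and H.-J. B\"urckert. Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra. \emph{J. ACM}, 42(1), 1995.
\bibitem[Rei08]{Rei} O. Reingold. Undirected connectivity in log-space. \emph{J. ACM}, 55(4), 2008.
\bibitem[Sch78]{Sch} T. J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem[ST83]{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.
\bibitem[Tho91]{Tho} S. Thomas. Reducts of the random graph. \emph{J. Symb. Log.}, 56(1), 1991.
\bibitem[Zhu20]{Zhu} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5), 2020.
\end{thebibliography}
\end{document}
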